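# HORIZON-INDEPENDENT SUPERLINEAR CONVERGENCE OF A POINTWISE SR1 ITERATION, AND ITS FAILURE FOR BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise quasi-Newton methods for unconstrained optimal control of ordinary differential equations on a horizon $T\le\infty$. We assume smoothness, stabilizability, and second-order sufficiency, uniformly in $T$. The pointwise SR1 iteration, started from an upper bound for the Hessian and safeguarded by a vanishing shift instead of by skipping, is shown to converge locally and r-superlinearly in the uniform norm, with a radius and a rate independent of $T$. The steps need not be linearly independent, and the initial matrix need not be accurate. We also construct a linear-quadratic problem with $T=\infty$, satisfying the same assumptions, on which pointwise BFGS, DFP, and SR1 with skipping converge only linearly from suitable, arbitrarily accurate initial data.

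**Key words.** SR1 update, BFGS update, pointwise quasi-Newton method, optimal control, infinite horizon

**AMS(MOS) subject classifications.** 49K15, 49M15, 65J15, 65K10, 90C53

## 1. Introduction.

A pointwise quasi-Newton method for optimal control keeps one small matrix for each time $t$ and updates it from the data at that time [8]. Kelley, Sachs, and Watson [11] used the symmetric rank-one (SR1) formula for this purpose. Kelley and Sachs [10] then developed a local theory, motivated by reports that SR1 needs fewer iterations than BFGS. We show that on long horizons the two formulas have different types of convergence. A pointwise SR1 iteration has a superlinear rate that does not depend on the horizon, and pointwise BFGS has no such rate.

The problem is to minimize $\int_0^T L(x,u,t)\,dt$ subject to $\dot x=f(x,u,t)$, with $x(0)$ given. Here $x(t)\in\mathbb R^N$, $u(t)\in\mathbb R^M$, and $0<T\le\infty$. Put $w=(x,u)$, $z=(p,w)$, and $H=L+p^Tf$. We solve the optimality system

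$$F(z)=(f-\dot x,\ \dot p+H_x,\ H_u)=0, \tag{1.1}$$

with $p(T)=0$ if $T<\infty$.

Errors and steps belong to the space $\mathcal X$ of triples $(p,x,u)\in W^{1,\infty}\times W^{1,\infty}\times L^\infty$ with $x(0)=0$ and, if $T<\infty$, $p(T)=0$. We write $|\cdot|$ for the Euclidean and spectral norms and $\|\cdot\|$ for the norm of $L^\infty(0,T)$. Pointwise statements hold almost everywhere.

ASSUMPTION 1.1. *There are a solution $z^*$ of (1.1) and a number $\beta\ge1$ with the following properties. In (ii) and (iii), derivatives are evaluated along $z^*$.*

*(i) The functions $f$ and $L$ are measurable in $t$ and $C^2$ in $w$. On the ball $|z-z^*(t)|\le1/\beta$, the matrix $H_{zz}(\cdot,t)$ is bounded by $\beta$ and has Lipschitz constant $\beta$.*

*(ii) (Stabilizability.) For each $g\in L^2$ there is $w$ with $\dot x=f_ww+g$, $x(0)=0$, and $\|w\|_{L^2}\le\beta\|g\|_{L^2}$.*

*(iii) (Second-order sufficiency.) We have $H_{uu}\succeq\beta^{-1}I$. Also, $\int_0^Tw^TH_{ww}w\,dt\ge\beta^{-1}\|w\|_{L^2}^2$ for all $w\in L^2$ with $\dot x=f_ww$ and $x(0)=0$.*

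As in [10], split $F'(z)=\mathcal C(z)+A(z)$. The part $A=H_{ww}$ is approximated, and $\mathcal C$ involves only first derivatives of the data. Matrices and vectors of order $N+M$ are padded with zeros in the position of $p$. From $z_0\in z^*+\mathcal X$ and a measurable symmetric $B_0(t)$, the iteration computes

$$(\mathcal C(z_k)+B_k)s_k=-F(z_k),\qquad s_k\in\mathcal X,\qquad z_{k+1}=z_k+s_k, \tag{1.2}$$

and $y_k=H_w(p_{k+1},w_{k+1},t)-H_w(p_{k+1},w_k,t)$.

Let $\chi\in[0,\beta]$ be a Lipschitz constant for $A$ on the balls in (i), and let $s_{-1}=0$. At each $t$ we set

$$\begin{aligned}\tilde B_k&=B_k+\tau_kI,\qquad \tau_k=\chi(|s_k|+|s_{k-1}|),\\ B_{k+1}&=\tilde B_k+\frac{(y_k-\tilde B_ks_k)(y_k-\tilde B_ks_k)^T}{(y_k-\tilde B_ks_k)^Ts_k}.\end{aligned} \tag{1.3}$$

The fraction is read as zero when $y_k=\tilde B_ks_k$. For a linear-quadratic problem we may take $\chi=0$, and then (1.3) is the plain SR1 formula. The shift is taken from Wang, Fadili, and Ochs [15]. It is an additive form of the correction introduced by Rodomanov and Nesterov [14] and applied to classical SR1 in [16].

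Kelley and Sachs [10] use no shift. They skip the update unless

$$|s_k^T(y_k-B_ks_k)|\ge\sigma|s_k|\,|y_k-B_ks_k| \tag{1.4}$$

for a fixed $\sigma\in(0,1)$. They prove local q-linear convergence in finite dimensions, assuming an accurate $B_0$ and a form of the uniform linear independence of [3]. They also extend their one-step estimates to the pointwise update.

Several kinds of superlinear results are known. Khalfan, Byrd, and Schnabel [12] obtained multistep rates for SR1 without linear independence, under assumptions on the matrices. The corrected methods of [15], [16] have explicit rates, which take effect after a number of iterations that grows with the dimension. For conventional updates in Hilbert space, the theory rests on compactness of the initial operator error [4]. Pointwise updates on bounded domains are analyzed in [8], [9]. Their discrete relatives are the block updates of multiple shooting [1], [7]. Hespanhol and Quirynen [6] analyze block rank-one updates under uniform linear independence in each block.

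None of these results gives a superlinear rate that survives the limit $T\to\infty$. In that limit the solution operator of the differential equations is no longer compact, and $\int\operatorname{tr}(B_0-A)\,dt$ may be infinite.

Our main result, Theorem 4.2, concerns (1.2)–(1.3) under Assumption 1.1. Let $A(z_0)\preceq B_0\preceq\beta I$, for example $B_0=\beta I$, and let $z_0$ be close to $z^*$. Then

$$\|z_k-z^*\|\le q_k^{\,k}\,\|z_0-z^*\|,\qquad q_k\to0 .$$

The radius of convergence and the sequence $q_k$ depend only on $N$, $M$, and $\beta$. The case $T=\infty$ is included.

Theorem 5.3 shows that this statement is false for BFGS, for DFP, and for SR1 with the test (1.4), whatever the value of $\sigma$. It fails even for linear-quadratic problems with $B_0$ arbitrarily close to $A$. For BFGS and DFP we construct an exact travelling wave, in which the error moves along the time axis at constant speed and shrinks by a fixed factor at each iteration.

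The mechanism can be described informally. A slow run must keep moving to times at which the matrices are still wrong. Since the steps solve differential equations, they leave a trace, possibly exponentially small, at the times they have not yet reached. SR1 retains its old secant equations, so it learns from this trace however small it is. BFGS changes the matrix by only $O(|y-Bs|/|s|)$, and the test (1.4) places the same restriction on SR1.

Our bound for $q_k$ is explicit but decays very slowly, and we do not claim that it is sharp. We do not treat q-superlinear convergence or discretization.

The basic lemmas are in § 2. In § 3 we prove the estimate that replaces linear independence, and in § 4 the convergence theorem. The counterexamples are in § 5.

## 2. Basic Lemmas.

Assumption 1.1 is in force throughout §§ 2–4. Unless stated otherwise, $c$, $C$, $C_0,C_1,\dots$ are positive constants that depend only on $N$, $M$, and $\beta$. We write $e_k=z_k-z^*$ and $\mathcal L=F'(z^*)$.

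### 2.1. Stability.

We have $y_k=\bar A_ks_k$, where

$$\bar A_k=\int_0^1A\big(p_{k+1},w_k+\theta(w_{k+1}-w_k)\big)\,d\theta .$$

Put $\bar A_{-1}=A(z_0)$ and $E_k=B_k-\bar A_{k-1}$. The first lemma is the argument of [14], [15], applied at each $t$.

LEMMA 2.1. *Suppose that $E_0\succeq0$ and $\|e_j\|\le1/(2\beta)$ for $j\le k+1$. Then (1.3) is well defined, and*

$$0\preceq E_{k+1}\preceq E_k+2\tau_kI,\qquad E_{k+1}s_k=0. \tag{2.1}$$

*Proof.* By induction, assume that $E_k\succeq0$. Comparison with $A(z_k)$ gives $|\bar A_k-\bar A_{k-1}|\le\tau_k$. Hence $\tilde E=\tilde B_k-\bar A_k$ satisfies $E_k\preceq\tilde E\preceq E_k+2\tau_kI$.

If $\tilde Es_k=0$, then $E_{k+1}=\tilde E$. Otherwise $a=\tilde E^{1/2}s_k\ne0$, the denominator in (1.3) is $-|a|^2$, and

$$E_{k+1}=\tilde E^{1/2}\big(I-aa^T/|a|^2\big)\tilde E^{1/2}.$$

In both cases (2.1) follows. □

### 2.2. The Linearized Equations.

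A measurable symmetric matrix function $E$ of order $N+M$ is called **admissible** if $0\preceq E\preceq3\beta I$. For $v\in\mathcal X$, we denote its $(p,x)$ part by $\zeta$. Given $t_0\in(0,T)$ and $\nu>0$, let

$$\|g\|_\nu^2=\int_0^Te^{-2\nu|t-t_0|}|g(t)|^2\,dt .$$

The next lemma is the familiar exponential decay of sensitivity [5], [13]. We include the proof, which uses exponential weights as in [5].

LEMMA 2.2. *There is $\mu\in(0,1]$, depending only on $N,M,\beta$, with the following property. If $E$ is admissible, then $\mathcal L+E:\mathcal X\to L^\infty$ is bijective. If $(\mathcal L+E)v=g$, then*

$$\|v\|_\mu+|\zeta(t_0)|\le C\|g\|_\mu,\qquad |v(t_0)|\le C\big(|g(t_0)|+\|g\|_\mu\big). \tag{2.2}$$

*In particular, $\|v\|\le C\|g\|$.*

*Proof.* Let $\mathcal X_2$ be the analog of $\mathcal X$ in $H^1\times H^1\times L^2$. By (ii), the map $w\mapsto f_ww-\dot x$ from $\{w\in H^1\times L^2:x(0)=0\}$ to $L^2$ has a right inverse of norm at most $C$. By (iii), the form $\int w^T(A(z^*)+E)w$ is coercive on the kernel of this map.

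By Brezzi's theorem [2], a saddle point system with these two properties is uniquely solvable. The bound on the solution depends only on the constants of continuity, surjectivity, and coercivity. The weak adjoint equation implies that $p\in H^1$, and that $p(T)=0$ if $T<\infty$. Thus $\mathcal L+E:\mathcal X_2\to L^2$ has an inverse of norm at most $C$.

Let $v$ belong to $\mathcal X$ or $\mathcal X_2$, and let $\psi=e^{-\mu|t-t_0|}$. Then $\psi v\in\mathcal X_2$ and

$$|(\mathcal L+E)(\psi v)-\psi g|\le\mu|\psi v| .$$

For small $\mu$ this gives $\|\psi v\|_{\mathcal X_2}\le C\|g\|_\mu$. Each component of $\psi\zeta$ vanishes at one end of $(0,T)$, so its supremum is at most its $H^1$ norm. This proves the first estimate. The second follows by solving the last row of the system for $u$.

For $T=\infty$ it remains to prove existence when $g\in L^\infty$. Solve in $\mathcal X_2$ with right side $g1_{(0,n)}$. By (2.2), the solutions are uniformly bounded and converge locally uniformly as $n\to\infty$. The limit is a solution in $\mathcal X$. □

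The next lemma expresses unique continuation. Up to a Volterra term and a local term, a solution is determined by $2N$ numbers at $t_0$.

LEMMA 2.3. *Let $D=\operatorname{diag}(0,0,H_{uu}^{-1})$. There is a matrix function $\Psi$ with $\|\Psi\|\le C$ such that every solution of $\mathcal Lv=g$ satisfies*

$$v=\xi+Dg,\qquad \xi=\Psi\zeta. \tag{2.3}$$

*For each $t_0$ there are a matrix function $\Phi$ and a linear operator $\mathcal V$ such that $\xi=\Phi\,\zeta(t_0)+\mathcal Vg$. There is $C_0\ge1$ such that, for all $\gamma\ge C_0$ and $a\in\mathbb R^{2N}$,*

$$\|\Phi a\|_\gamma\le|a|,\qquad \|\mathcal Vg\|_\gamma\le C\gamma^{-1}\|g\|_\gamma. \tag{2.4}$$

*Proof.* Solving the last row for $u$ gives (2.3). The other rows become $\dot\zeta=G\zeta+G'g$, with $\|G\|,\|G'\|\le C$. Variation of constants from $t_0$ gives $\Phi$ and $\mathcal V$, with

$$|\Phi(t)|\le Ce^{C|t-t_0|},\qquad |\mathcal Vg(t)|\le C\Big|\int_{t_0}^te^{C|t-t'|}|g(t')|\,dt'\Big| .$$

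The first bound in (2.4) follows by integration. The second follows from Young's inequality, because $|t-t_0|=|t-t'|+|t'-t_0|$ in the integral. □

### 2.3. Monotone Sequences of Matrices.

We need a quantitative form of the convergence of bounded monotone sequences. The symbols $\exp^{[n]}$ and $\log^{[n]}$ denote $n$-fold iterates.

LEMMA 2.4. *For integers $n\ge1$ and $R\ge2$ there is an integer $i_*$ with the following property. If $0\preceq G_1\preceq\dots\preceq G_{i_*+1}\preceq I$ are $n\times n$ matrices, then for some $1\le i\le i_*$,*

$$G_{i+1}\preceq\tfrac54G_i+e^{-R^{i+1}}I. \tag{2.5}$$

*Moreover $R^{i_*+1}+1\le\exp^{[n]}(R^{c_n})$, where $c_n$ depends only on $n$.*

*Proof.* Suppose that (2.5) fails for $i=1,\dots,J$. Fix such an $i$ and put $a=4e^{-R^{i+1}}$. Then $G_{i+1}+aI\succeq G_i+aI$, while $G_{i+1}+aI\not\preceq\frac54(G_i+aI)$. Hence

$$\det(G_{i+1}+aI)>\tfrac54\det(G_i+aI).$$

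Let $b=(5/4)^{1/n}-1$. For some $j$, the $j$th largest eigenvalues satisfy

$$\lambda_j(G_{i+1})>(1+b)\lambda_j(G_i)+ba .$$

Give $i$ such a label $j$.

Each $\lambda_j(G_i)$ is nondecreasing in $i$ and at most $1$. A label that first occurs at $i$ can therefore occur at most $b'R^{i+1}$ times, where $b'\ge1$ depends only on $n$. Let $1=i_1<\dots<i_l$, with $l\le n$, be the first occurrences of the labels, and let $i_{l+1}=J+1$. All indices below $i_{q+1}$ carry one of the first $q$ labels. Hence

$$i_{q+1}\le\varphi(i_q),\qquad \varphi(i)=1+nb'R^{i+1}.$$

Thus $J<\varphi^{[n]}(1)$. Taking $b'$ to be an integer, we may set $i_*=\varphi^{[n]}(1)$.

Finally, $R^{i_*+1}+1\le\varphi^{[n+1]}(1)$. The number $\varphi(1)$ is polynomial in $R$, and each of the $n$ further applications of $\varphi$ adds one exponential. □

## 3. A Substitute for Uniform Linear Independence.

The following lemma is the center of the argument. It will be applied to the rescaled steps $v_k=\text{const}\cdot\Lambda^ks_k$. It says that steps which retain their secant equations cannot decay for long at the linear rate $1/\Lambda$.

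LEMMA 3.1. *For each $\Lambda\ge2$ there are an integer $K$ and a number $\eta\in(0,1)$, depending only on $\Lambda,N,M,\beta$, with*

$$\Lambda\le K\le\exp^{[2N]}(\Lambda^C),\qquad \eta\ge e^{-CK},$$

*for which the following holds. For $0\le k\le K$, let $v_k\in\mathcal X$ satisfy $\|v_k\|\le1$, let $E_k$ be admissible, and put $r_k=E_kv_k$. Suppose that*

$$\|(\mathcal L+E_k)v_k-\Lambda r_{k-1}\|\le\eta\qquad(1\le k\le K), \tag{3.1}$$

$$\|E_kv_j\|\le\eta\qquad(0\le j<k\le K). \tag{3.2}$$

*Then $\|v_K\|\le1/2$.*

*Proof.* Let $d=2N+M$. We shall choose first $\gamma\ge C_0$ and then an integer $R\ge\max(4,d,\Lambda)$, both at most $\Lambda^C$. With $i_*$ from Lemma 2.4 for $n=2N$, set

$$K=R^{i_*+1}+1,\qquad \theta=e^{-K},\qquad \eta=\theta(\theta/2)^d .$$

We write $a\lesssim b$ for $a\le\Lambda^Cb$. The exponent $C$ does not depend on $\gamma$, $R$, $k$, or $t_0$.

Put $g_k=\mathcal Lv_k$, and write $v_k=\xi_k+Dg_k$ with $\xi_k=\Psi\zeta_k$, as in (2.3). Then $\|\xi_k\|\le C$, and (3.1) gives

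$$\|g_k+r_k-\Lambda r_{k-1}\|\le\theta. \tag{3.3}$$

*Step 1. Estimates at a single time.* We begin by counting new directions, in the spirit of [12]. At each $t$, define subspaces $V_k\subset\mathbb R^d$ recursively from $V_0=\{0\}$. Let $\Pi_k$ be the orthogonal projector onto $V_k^\perp$. Call $k$ **new** at $t$ if $|\Pi_kv_k|>\theta$. Put $V_{k+1}=V_k+\mathbb Rv_k$ if $k$ is new, and $V_{k+1}=V_k$ otherwise. The projectors are measurable in $t$, and at most $d$ indices are new at each $t$.

Fix $k$ and let $b_j=|E_k(I-\Pi_j)|$, so that $b_0=0$. If $j<k$ is new, then (3.2) gives $|E_k\Pi_jv_j|\le\eta+b_j$. Hence

$$b_{j+1}+\eta\le(1+1/\theta)(b_j+\eta).$$

It follows that $b_k\le(2/\theta)^d\eta=\theta$. Thus

$$|E_ka|\le3\beta|\Pi_ka|+\theta|a|\qquad(a\in\mathbb R^d). \tag{3.4}$$

In particular, $|r_k|\le C\theta$ wherever $k$ is not new.

Multiply $v_k=\xi_k+Dg_k$ by $E_k$, and use (3.3) and (3.4). This gives

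$$|(I+E_kD)r_k|\lesssim|\Pi_k\xi_k|+|r_{k-1}|+\theta .$$

Since $E_k$ and $D$ are positive semidefinite, the matrix

$$(I+E_kD)^{-1}=I-E_k^{1/2}\big(I+E_k^{1/2}DE_k^{1/2}\big)^{-1}E_k^{1/2}D$$

is bounded by $C$. So $|r_k|\lesssim|\Pi_k\xi_k|+|r_{k-1}|+\theta$. One of the indices $k,k-1,\dots,k-d$ is not new. Iterating back to that index, we obtain

$$|r_k|\lesssim\theta+\sum_{j=k-d+1}^k|\Pi_j\xi_j|\qquad(d\le k\le K). \tag{3.5}$$

For $k\ge1$, let $\Omega_k$ be the set of times at which $k$ or $k-1$ is new. Outside $\Omega_k$ we have $|\Pi_kv_k|\le\theta$ and, by (3.3), $|g_k|\lesssim\theta$. Therefore

$$|\Pi_k\xi_k|\lesssim\theta\qquad\text{outside }\Omega_k. \tag{3.6}$$

*Step 2. A monotone family of Gramians.* Let $\nu_k(t)\le2d$ be the number of indices $1\le j<k$ with $t\in\Omega_j$. Put $P_k=2^{-\nu_k}\Pi_k$. Then

$$4^{-d}\Pi_k\preceq P_k\preceq\Pi_k,\qquad 0\preceq1_{\Omega_k}P_k\preceq2(P_k-P_{k+1}). \tag{3.7}$$

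Nothing so far depends on $t_0$. Now fix a time $t_0$ at which the preceding pointwise relations hold. Define the $2N\times2N$ matrices

$$Q_k=\int_0^Te^{-2\gamma|t-t_0|}\,\Phi^TP_k\Phi\,dt .$$

They decrease with $k$, and $0\preceq Q_k\preceq I$ by (2.4). Apply Lemma 2.4 to $G_i=Q_{K-R^i}$. For the resulting index $i$, put

$$m=R^i,\qquad k_1=K-Rm,\qquad k_2=K-m-1,\qquad \kappa=e^{-Rm/2}.$$

Then $k_1\ge1$ and $\kappa\ge\theta$. By (2.5) and monotonicity,

$$Q_k-Q_{k+1}\preceq\tfrac14Q_k+\kappa^2I\qquad(k_1\le k\le k_2). \tag{3.8}$$

*Step 3. The residuals become small near $t_0$.* Let $\rho_k=\|r_k\|_\gamma$, so that $\rho_k\le3\beta$. For $k_1\le k\le k_2$, put $a=\zeta_k(t_0)$, and note that $|a|\le1$. Split the integral $a^TQ_ka$ into the parts over $\Omega_k$ and over its complement. By (3.7) and (3.8),

$$a^TQ_ka\le\tfrac12a^TQ_ka+2\kappa^2+\|1_{\Omega_k^c}\Pi_k\Phi a\|_\gamma^2 .$$

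Since $\Phi a=\xi_k-\mathcal Vg_k$, the estimates (3.6) and (3.7) give

$$\|\Pi_k\Phi a\|_\gamma\le2^d(a^TQ_ka)^{1/2}\lesssim\kappa+\|\mathcal Vg_k\|_\gamma .$$

With (2.4) and (3.3), it follows that

$$\|\Pi_k\xi_k\|_\gamma\lesssim\kappa+\gamma^{-1}(\rho_k+\rho_{k-1}).$$

Insert this in (3.5). For $k_1+d\le k\le k_2$ we get

$$\rho_k\le\Lambda^{C_1}\Big(\kappa+\gamma^{-1}\max_{k-d\le j\le k}\rho_j\Big).$$

Choose $\gamma=\max(C_0,\,4e^d\Lambda^{C_1})$. Then

$$\rho_k\le2\Lambda^{C_1}\kappa+\tfrac12e^{-d}\max_{k-d\le j<k}\rho_j .$$

By induction, $\rho_k\le4\Lambda^{C_1}\kappa+3\beta e^{\,d-(k-k_1)}$ for $k_1\le k\le k_2$. Since $R\ge4$, we have $k_2-k_1\ge Rm/2$. Hence

$$\rho_{k_2}\lesssim e^{-Rm/2}. \tag{3.9}$$

*Step 4. The residuals cannot return in the remaining iterations.* For any $\ell>0$, splitting the integral at $|t-t_0|=\ell$ gives

$$\|r_{k_2}\|_\mu\le e^{\gamma\ell}\rho_{k_2}+Ce^{-\mu\ell}.$$

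Take $\ell=Rm/(4\gamma)$. Since $\mu\le\gamma$, (3.9) yields

$$\|r_{k_2}\|_\mu+\theta\lesssim e^{-\mu Rm/(4\gamma)} .$$

By Lemma 2.2 and (3.1),

$$|\zeta_k(t_0)|+\|r_k\|_\mu+\theta\lesssim\|r_{k-1}\|_\mu+\theta .$$

We apply this at most $m+1$ times, and find that

$$|\xi_k(t_0)|+\theta\le\Lambda^{Cm}e^{-\mu Rm/(4\gamma)}\qquad(K-m\le k\le K).$$

Finally, use (2.3), (3.3), and (3.5) at $t_0$. Since $m\ge d$,

$$|v_K(t_0)|\le\Lambda^C\Big(\theta+\sum_{j=K-d}^K|\xi_j(t_0)|\Big)\le\Big(\Lambda^{C_2}e^{-\mu R/(4\gamma)}\Big)^m .$$

Let $R$ be the least integer that is at least $\max(4,d,\Lambda)$ and makes the last parenthesis at most $1/2$. Then $R\le\Lambda^C$. Although $m$ depends on $t_0$, the numbers $R$ and $K$ do not. Hence $|v_K(t_0)|\le1/2$ for almost every $t_0$. □

## 4. Convergence Results.

We now return to the iteration (1.2)–(1.3), with $E_k$ as in § 2.1. We set $e_{-1}=0$.

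LEMMA 4.1. *There is $\epsilon_0>0$, depending only on $N,M,\beta$, with the following property. Let $A(z_0)\preceq B_0\preceq\beta I$, and suppose that $z_0,\dots,z_k$ exist and satisfy $\sum_{j\le k}\|e_j\|\le\epsilon_0$. Then $s_k$ exists, and*

$$\|e_k\|+\|e_{k+1}\|\le C\|s_k\|,\qquad \|s_k\|\le C\|e_k\|. \tag{4.1}$$

*Let $\Lambda$, $K$, and $\eta$ be as in Lemma 3.1. If in addition $k\ge K$ and*

$$\sum_{j=k-K-1}^k\|e_j\|\le c\,\eta^2/\Lambda, \tag{4.2}$$

*then*

$$\Lambda^k\|s_k\|\le\max_{k-K\le j<k}\Lambda^j\|s_j\|. \tag{4.3}$$

*Proof.* We have $0\preceq E_0\preceq2\beta I$ and $\sum_{j<k}\|\tau_j\|\le C\epsilon_0$. By Lemma 2.1, the matrices $E_0,\dots,E_k$ are admissible if $\epsilon_0$ is small.

By Assumption 1.1(i), for $j\le k$,

$$\mathcal C(z_j)+B_j=\mathcal L+E_j+\Delta_j,\qquad F(z_j)=(\mathcal L+\Delta_j')e_j .$$

For $j\ge1$ we also have $F(z_j)-F(z_{j-1})=(\mathcal L+\Delta_j'')s_{j-1}$. The three perturbations are multiplication operators of norm at most $C(\|e_j\|+\|e_{j-1}\|)$.

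By Lemma 2.2 and a Neumann series, $\mathcal L+E_k+\Delta_k$ and $\mathcal L+\Delta_k'$ have inverses bounded by $C$ in $L^\infty$. So $s_k$ exists. With $\hat E=E_k+\Delta_k-\Delta_k'$, equation (1.2) can be written in the two forms

$$(\mathcal L+E_k+\Delta_k)e_{k+1}=\hat Ee_k,\qquad (\mathcal L+\Delta_k')e_{k+1}=-\hat Es_k .$$

Together with $s_k=e_{k+1}-e_k$, these prove (4.1).

Let $\Sigma$ be the sum in (4.2). For $k-K<j\le k$, subtract two consecutive step equations to obtain

$$\|(\mathcal L+E_j)s_j-E_{j-1}s_{j-1}\|\le C\Sigma\,(\|s_j\|+\|s_{j-1}\|). \tag{4.4}$$

For $k-K\le j<l\le k$, the relations (2.1) give

$$|E_ls_j|^2\le3\beta\,s_j^TE_ls_j\le6\beta\sum_{i=j+1}^{l-1}\tau_i\,|s_j|^2\le C\Sigma\,|s_j|^2. \tag{4.5}$$

Let $a=\max_{k-K\le j\le k}\Lambda^j\|s_j\|$. We may assume that $a>0$. By (4.4) and (4.5), the functions $\Lambda^js_j/a$, for $k-K\le j\le k$, satisfy the hypotheses of Lemma 3.1 when $c$ is small enough. Hence $\Lambda^k\|s_k\|\le a/2$. The maximum is therefore attained at some $j<k$, and (4.3) follows. □

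THEOREM 4.2. *Let $0<T\le\infty$ and let Assumption 1.1 hold. There are positive constants $\epsilon$, $c$, $C$, and $k_0$, depending only on $N$, $M$, and $\beta$, with the following property. Suppose that*

$$e_0\in\mathcal X,\qquad \|e_0\|\le\epsilon,\qquad A(z_0)\preceq B_0\preceq\beta I .$$

*Then the iteration (1.2)–(1.3) is well defined, $\|e_k\|\le C2^{-k}\|e_0\|$ for all $k$, and*

$$\|e_k\|\le\big(\log^{[2N]}k\big)^{-ck}\,\|e_0\|\qquad(k\ge k_0). \tag{4.6}$$

*Proof.* First take $\Lambda=2$. Let $\epsilon_1$ be the smaller of $\epsilon_0$ and the right side of (4.2). Suppose that $\sum_{j\le k}\|e_j\|\le\epsilon_1$. Then

$$2^j\|s_j\|\le C_3\|e_0\|\qquad(j\le k).$$

For $j<K$ this follows from (4.1), since $K$ is now a constant. For $j\ge K$ it follows from (4.3) by induction. Using (4.1) again,

$$\sum_{j\le k+1}\|e_j\|\le\|e_0\|+C\sum_{j\le k}\|s_j\|\le C_4\|e_0\| .$$

Take $\epsilon=\epsilon_1/C_4$. The hypothesis $\sum_{j\le k}\|e_j\|\le\epsilon_1$ then holds for every $k$, by induction. So the iteration is well defined, and $\|e_k\|\le C2^{-k}\|e_0\|$.

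Now let $\Lambda\ge2$ be arbitrary. Recall that $\eta\ge e^{-CK}$ and $K\ge\Lambda$. By the linear estimate, (4.2) holds for all $k\ge C_5K$. Hence (4.3) gives

$$\sup_k\Lambda^k\|s_k\|\le\max_{j\le C_5K}\Lambda^j\|s_j\|\le C\Lambda^{C_5K}\|e_0\| .$$

By (4.1) and the upper bound for $K$,

$$\|e_k\|\le\Lambda^{-k/2}\|e_0\|\qquad\text{whenever }k\ge\exp^{[2N]}(\Lambda^{C_6}).$$

For large $k$, the choice $\Lambda=(\log^{[2N]}k)^{1/C_6}$ proves (4.6). □

For a linear-quadratic problem with $\chi=0$, scaling $e_0$ scales all the errors and leaves the matrices unchanged. In that case (4.6) holds for the plain SR1 formula and every $e_0\in\mathcal X$, provided that $A\preceq B_0\preceq\beta I$.

## 5. Updates That Converge Only Linearly.

We now replace (1.3) by other pointwise updates. The convex Broyden class is

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}+\phi\,(s^TBs)\,aa^T,\qquad a=\frac y{y^Ts}-\frac{Bs}{s^TBs}, \tag{5.1}$$

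with $\phi\in[0,1]$ fixed. BFGS is $\phi=0$ and DFP is $\phi=1$. All updates leave $B$ unchanged where $y=Bs$.

### 5.1. The Problem.

Let $\delta\in(0,1/3)$ be small, and put

$$\alpha=\frac{1-\delta}{1+\delta},\qquad \omega=\frac{(1-\alpha)^2}{\alpha}.$$

Let $J_0=(0,1/(1-\alpha))$. It is followed by unit intervals $J_1,J_2,\dots$, with a gap of length one after each $J_j$. Let $b$ be the indicator function of $\bigcup_{j\ge0}J_j$. The problem, with $N=1$ and $M=2$, is

$$\text{minimize }\ \frac12\int_0^\infty\big(\omega(1-b)x^2+u_1^2+u_2^2\big)\,dt,\qquad \dot x=bu_1,\quad x(0)=0. \tag{5.2}$$

Here $z^*=0$, $A=\operatorname{diag}(\omega(1-b),1,1)$, and

$$F(z)=\mathcal Lz=\big(bu_1-\dot x,\ \ \dot p+\omega(1-b)x,\ \ u_1+bp,\ \ u_2\big).$$

For a bounded sequence of vectors $h_j=(h_{j,1},h_{j,2})$, define

$$(\Gamma h)_j=\Big(h_{j,1}-\delta\sum_l\alpha^{|j-l|}h_{l,1},\ \ h_{j,2}\Big).$$

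LEMMA 5.1. *Problem (5.2) and its restrictions to finite horizons satisfy Assumption 1.1 with a common $\beta$. Suppose that $v\in\mathcal X$, and that $\mathcal Lv$ equals $(0,0,h_j)$ on $J_j$ for $j\ge1$ and vanishes elsewhere on $(0,\infty)$. Then the control part of $v$ on $J_j$ is the constant $(\Gamma h)_j$.*

*Proof.* The equations $\dot x=-bx$ and $\dot x=-(1-b)x$ are exponentially stable. The first gives (ii), with the feedback $u=(-x,0)$. For (iii), write $\dot x=bu_1$ as

$$\dot x=-(1-b)x+\big[(1-b)x+bu_1\big].$$

The cost bounds the square of the $L^2$ norm of the bracket, and hence that of $x$. Condition (i) is clear.

For the second claim, $p$ has a constant value $p_j$ on $J_j$, and $x$ has a constant value $x_j$ on the following gap. On $J_j$ we have $u=(h_{j,1}-p_j,\,h_{j,2})$, where $h_0=0$. The remaining equations are

$$p_{j+1}-p_j=-\omega x_j,\qquad x_j-x_{j-1}=h_{j,1}-p_j\ \ (j\ge1),\qquad x_0=-\frac{p_0}{1-\alpha}.$$

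Eliminating $x_j$ gives $p_0=\alpha p_1$ and

$$-p_{j+1}+(\alpha+\alpha^{-1})p_j-p_{j-1}=\omega h_{j,1}\qquad(j\ge1).$$

Since $\omega=\delta(\alpha^{-1}-\alpha)$, the unique bounded solution is $p_j=\delta\sum_l\alpha^{|j-l|}h_{l,1}$. □

We shall use errors $E=B-A$ that vanish in the gaps and act only on the controls. On $J_j$, formula (5.1) then reduces to the same formula in $\mathbb R^2$, with $B=I+E$ and $y=s$. Denote the new error by $U(E,s)$.

For $|E|\le1/2$ and $s\ne0$, the map $U$ is continuous, has symmetric values, and is unchanged when $s$ is scaled. Directly from (5.1),

$$U(E,s)s=0,\qquad U(E,s)-E=O(|Es|/|s|),\qquad U(\epsilon ss^T,s)=0. \tag{5.3}$$

In this section, the constants in $O(\cdot)$ are absolute.

### 5.2. A Travelling Wave.

LEMMA 5.2. *Let $\delta$ be sufficiently small and let $0<\epsilon\le\delta$. There are $\lambda\in(-1,0)$, rank-one matrices $0\preceq\mathcal E_i\preceq2\epsilon I$, and a bounded sequence of nonzero vectors $W_i\in\mathbb R^2$, $i\ge0$, with the following properties. Put $\mathcal E_i=0$ and $W_i=0$ for $i<0$, and let*

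$$h_i=W_{i+1}/\lambda-W_i,\qquad S_i=(\Gamma h)_i .$$

*Then*

$$W_i=\mathcal E_iS_i,\qquad U(\mathcal E_i,S_i)=\mathcal E_{i-1}\qquad(i\ge0). \tag{5.4}$$

*Also $W_{0,2}=1$, and $|W_i^TS_i|=O(\sqrt\delta)\,|W_i||S_i|$ for $i\ge1$.*

*Proof.* The unknowns are $\lambda$ and two sequences $\rho_i,\epsilon_i$, $i\ge0$, subject to

$$-\frac{\lambda}{\delta\epsilon}\in\Big[\frac34,\frac32\Big],\qquad -\frac{\rho_i}{\delta}\in\Big[\frac12,2\Big],\qquad \frac{\epsilon_i}{\epsilon}\in\Big[\frac9{10},\frac{11}{10}\Big]. \tag{5.5}$$

These conditions define a convex set that is compact in the product topology. For a point of this set, put

$$\theta_0=-(-\rho_0)^{-1/2},\qquad \theta_{i+1}=\rho_i\theta_i,\qquad q_i=(-\theta_{i+1},1),\qquad \mathcal E_i=\epsilon_iq_iq_i^T .$$

Then $\theta_0\theta_1=-1$, and $|\theta_i|\le(2\delta)^{i-1/2}$ for $i\ge1$. Next put

$$a_i=\epsilon_i(1-\rho_i),\qquad Y_0=1,\qquad Y_{i+1}=\lambda(1+1/a_i)Y_i,\qquad W_i=Y_iq_i .$$

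Write $S_i=(X_i,Z_i)$. By construction, $Z_i=Y_i/a_i$ for $i\ge0$.

We estimate $X_i$. We have $Y_{i+1}/Y_i=O(\delta)$, and so $W_{i+1,1}/W_{i,1}=O(\delta^2)$. Also $\lambda=O(\delta^2)$ and $h_{-1,1}=-\theta_1/\lambda$. It follows that

$$|h_{i,1}|\le\big(O(\delta^2)\big)^{i+1}|h_{-1,1}|\qquad(i\ge0).$$

Since $\alpha\ge1/2$ and $\alpha^{|i-l|}\le\alpha^{i-l}$, the term $l=-1$ dominates in the formula for $X_i$. Uniformly in $i\ge0$,

$$X_i=\delta\alpha^{i+1}\,\frac{\theta_1}{\lambda}\,\big(1+O(\delta)\big). \tag{5.6}$$

For $l\ge1$, let $D_l$ be the $(2,2)$ entry of $U(\mathcal E_l,(1,\theta_l))-\mathcal E_l$. By (5.3), $D_l=O(\epsilon|\theta_l|)$. Define new values of the unknowns by

$$\lambda'=\frac{\lambda\theta_0X_0}{Z_0},\qquad \rho_i'=\frac{Z_{i+1}X_i}{Z_iX_{i+1}},\qquad \epsilon_i'=\epsilon+\sum_{l>i}D_l .$$

Use (5.6), $\alpha=1+O(\delta)$, and $Z_{i+1}/Z_i=\lambda(1+a_i)/a_{i+1}$. We obtain

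$$\lambda'=-\delta\epsilon_0\big(1+O(\delta)\big),\qquad \rho_i'=\frac{\lambda}{\epsilon_{i+1}}\big(1+O(\delta)\big),\qquad \epsilon_i'=\epsilon\big(1+O(\sqrt\delta)\big).$$

For small $\delta$ these values satisfy (5.5). All the series converge uniformly, so the map is continuous. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, the equations $\lambda'=\lambda$ and $\rho_i'=\rho_i$ give $Z_i=\theta_iX_i$ for all $i\ge0$. Hence

$$\mathcal E_iS_i=\epsilon_i(Z_i-\theta_{i+1}X_i)\,q_i=a_iZ_iq_i=W_i .$$

For $i\ge1$, the symmetric matrix $U(\mathcal E_i,S_i)$ annihilates $(1,\theta_i)$. Its $(2,2)$ entry is $\epsilon_i+D_i=\epsilon_{i-1}$, so it equals $\mathcal E_{i-1}$. For $i=0$, the relation $\theta_0\theta_1=-1$ gives $S_0=Z_0q_0$. Then $U(\mathcal E_0,S_0)=0$ by (5.3). This proves (5.4).

The last claim follows from $q_i^T(1,\theta_i)=\theta_i-\theta_{i+1}$. □

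### 5.3. Lower Bounds.

THEOREM 5.3. *Let $\phi\in[0,1]$ and $\sigma\in(0,1)$, and let $\delta$ be sufficiently small, depending only on $\sigma$. Apply (1.2) to problem (5.2) with one of the following pointwise updates:*

*(a) formula (5.1);*

*(b) unshifted SR1 where (1.4) holds, and (5.1) elsewhere;*

*(c) unshifted SR1 where (1.4) holds, and no update elsewhere.*

*For every $\epsilon'>0$ there are initial data with*

$$0<\|e_0\|\le\epsilon',\qquad A\preceq B_0\preceq A+\epsilon'I,$$

*and a number $q\in(0,1)$, such that the iteration is well defined and $\|e_k\|/q^k$ stays between two positive constants.*

*Proof.* Let $\epsilon=\min(\delta,\epsilon'/2)$ and $E_k=B_k-A$. For admissible $E_k$, equation (1.2) has a unique solution by Lemma 2.2. The equation is equivalent to

$$\mathcal Le_{k+1}=-E_ks_k. \tag{5.7}$$

Scaling $e_0$ leaves the matrices unchanged, so we may ignore the bound on $\|e_0\|$.

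For (a), take the sequences of Lemma 5.2. Define $E_k$ and $e_k\in\mathcal X$ by

$$E_k=\mathcal E_{j-k-2},\qquad \mathcal Le_k=\big(0,0,-\lambda^{k-1}W_{j-k-1}\big)\qquad\text{on }J_j,$$

with $E_k=0$ and $\mathcal Le_k=0$ in the gaps. Put $i=j-k-2$. On $J_j$, the step $s_k=e_{k+1}-e_k$ satisfies $\mathcal Ls_k=(0,0,\lambda^kh_i)$. By Lemma 5.1, its control part there is $\lambda^kS_i$.

Now (5.4) shows that (5.7) holds and that $E_{k+1}$ is the update of $E_k$. Where $E_k\ne0$ we have $S_i\ne0$, so both denominators in (5.1) are positive. We have therefore constructed a run of the method.

The $u_2$ component of $e_k$ on $J_{k+1}$ is $-\lambda^{k-1}$. With Lemma 2.2, this gives

$$|\lambda|^{k-1}\le\|e_k\|\le C|\lambda|^{k-1}.$$

The same run serves for (b). On intervals with $i\ge1$, the test (1.4) fails, by the last claim of Lemma 5.2. On the interval with $i=0$, the error $\mathcal E_0$ has rank one and $\mathcal E_0S_0\ne0$. There SR1 produces the error zero, just as (5.1) does.

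For (c), let $0<\nu<\sigma$, $a=(1,\nu)$, and $E_0=\epsilon\,b\,aa^T$. Let $e_0$ have $p=1$, $x=0$, and $u=(0,\nu b)$. Then

$$\mathcal Le_0=(0,0,ba),\qquad E_0e_0=\epsilon\nu^2\mathcal Le_0 .$$

Hence $e_1=qe_0$, with $q=\epsilon\nu^2/(1+\epsilon\nu^2)$. On each $J_j$, the cosine of the angle between $s_0$ and $E_0s_0$ is less than $\nu$ in modulus. So the update is skipped. By induction, $E_k=E_0$ and $e_k=q^ke_0$. □

Theorem 4.2, with $\chi=0$, applies to all these initial data. Only the update is different. From the data used in (a) and (b), the plain SR1 formula even gives $E_1=0$ and $z_2=z^*$, because each $\mathcal E_i$ has rank one and $\mathcal E_iS_i\neq0$.

The lower bound for BFGS and DFP also appears on finite horizons.

COROLLARY 5.4. *Let $\phi\in[0,1]$, let $\delta$ be sufficiently small, and let $\epsilon'>0$. There are $c,q>0$ and, for each finite $T>1$, initial data for the restriction of (5.2) to $(0,T)$ with the following properties. They satisfy $\|e_0^T\|\le\epsilon'$ and $A\preceq B_0^T\preceq A+\epsilon'I$. For each $k$, the errors of the update (5.1) satisfy*

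$$\|e_k^T\|\ge c\,q^k\,\|e_0^T\|>0$$

*for all sufficiently large $T$. Here the superscript $T$ indicates the horizon.*

*Proof.* Take the run of case (a), again ignoring the scale of $e_0$. Restrict $B_0$ to $(0,T)$, and define $e_0^T$ by $\mathcal Le_0^T=\mathcal Le_0$ on $(0,T)$.

The convex Broyden class preserves the inequalities $0\preceq E\preceq\frac12I$ when $B=I+E$ and $y=s$; see [14]. By Lemma 2.2, the iterates therefore exist, and for each $k$ they are bounded uniformly in $T$.

We show by induction that $E_k^T\to E_k$ and $\mathcal Le_k^T\to\mathcal Le_k$ pointwise as $T\to\infty$. Let $\psi_T(t)=\min(1,T-t)$. By the induction hypothesis, the functions

$$(\mathcal L+E_k^T)(s_k^T-\psi_Ts_k)$$

are uniformly bounded and tend to zero pointwise. By (2.2) and dominated convergence, $s_k^T\to s_k$ pointwise. Then (5.7) gives the convergence of $\mathcal Le_{k+1}^T$. The convergence of $E_{k+1}^T$ follows from the continuity of $U$ where $E_k\ne0$, and from (5.3) where $E_k=0$.

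The $u_2$ component of $e_k^T$ is the last component of $\mathcal Le_k^T$. Hence $\liminf_{T\to\infty}\|e_k^T\|\ge|\lambda|^{k-1}$. Since $\|e_0^T\|\le C/|\lambda|$, the claim holds with $q=|\lambda|$. □
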